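# The oracle complexity of uncapacitated concave cost flows in grid networks with reverse arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uncapacitated minimum concave cost flows in a grid with $L\ge3$ echelons and $T\ge3$ periods that may contain upward and backward arcs. Sources lie on the boundary, sinks lie anywhere, and costs are given by a value oracle. Let $\Pi$ count the simple directed paths that cross the grid from corner to corner below the first echelon without backward arcs. For every placement of upward arcs, the problem has complexity $\Pi^{\Theta(1)}$, provided that there are no backward arcs or that $L$ is fixed. For the worst placement of $u$ upward and $w$ backward arcs, it has complexity $\binom{L+T+u+w}{L+u}^{\Theta(1)}$, uniformly in all four parameters. The upper bounds are deterministic running times. The lower bounds count oracle queries and are unconditional. They hold for randomized algorithms, with a single source and known fixed-charge costs on all arcs but one.

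## 1 Introduction

We study how the complexity of the minimum concave cost flow problem in a grid (CFG) depends on the arcs that point against the grid's orientation. A *grid* $G=(V,A)$ has nodes $v_{l,t}$ for echelons $1\le l\le L$ and periods $1\le t\le T$, where $L,T\ge 3$ throughout. It contains every *forward* arc $(v_{l,t},v_{l,t+1})$ and every *downward* arc $(v_{l,t},v_{l+1,t})$. It also contains some set of $u$ *upward* arcs $(v_{l+1,t},v_{l,t})$ and some set of $w$ *backward* arcs $(v_{l,t+1},v_{l,t})$. Given supplies $b:V\to\mathbb R$, the problem is

$$
\min\ \sum_{a\in A}c_a(x_a)\quad\text{s.t.}\quad \sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b(v)\ \ (v\in V),\qquad x\ge0. \tag{1}
$$

Each $c_a$ is nonnegative and concave on $[0,\infty)$, hence nondecreasing, and we normalize $c_a(0)=0$. Running time counts arithmetic operations and queries to the value oracle.

We assume that (1) is feasible and that **all sources lie on the boundary**, that is, in the first or last echelon or period. For $u=0$ this covers sources in any one echelon, since the echelons above it are never used.

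Two numbers govern the results. A *route* is a simple directed path from $v_{2,1}$ to $v_{L,T}$ that avoids the first echelon and all backward arcs. We write

$$
\Pi=\text{the number of routes in }G,\qquad B=\binom{L+T+u+w}{L+u}.
$$

Table 1 lists our bounds, and Table 2 specializes them to the four standard grids. All constants hidden in the tables are absolute.

**Table 1: Bounds for uncapacitated CFG with sources on the boundary**

| Grids | Time sufficient | Queries necessary |
|---|---|---|
| Each grid without backward arcs | $\Pi^{O(1)}$ | $\Pi^{1/3}/6-1$ |
| Each grid | $\Pi^{O(L^2)}$ | $\Pi^{1/3}/6-1$ |
| Worst grid with given $L,T,u,w$ | $B^{O(1)}$ | $B^{\Omega(1)}/6-1$ |

**Table 2: Time and query complexity on the standard grids**

| | No backward arcs | All backward arcs |
|---|---|---|
| No upward arcs | $\binom{L+T}{L}^{\Theta(1)}$ | $T^{\Theta(L)}$ |
| All upward arcs | $L^{\Theta(T)}$ | $2^{\Theta(LT)}$ |

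In a serial supply chain, backward arcs model backlogging and upward arcs model product returns. Ahmed, He, Li and Nemhauser [1] proved that uncapacitated CFG with fixed $L$ and one echelon of sources is polynomially solvable without upward arcs. They also showed that upward arcs make it NP-hard for $L\ge3$, using two sources. This leaves open how many returns can be allowed, and where. Their algorithm rests on a sufficient condition for tractability, namely that each arc takes few values over the extreme flows. It is natural to ask whether that condition is also necessary.

We answer both questions in the oracle model. For fixed $L$, a family of grids is polynomially solvable exactly when its grids have polynomially many routes. On such grids, the number of queries needed and the number of extreme flow values, each maximized over supplies, are polynomially related. The formula for $B$ describes the worst placement: up to a constant factor in the exponent, an upward arc counts as an extra echelon and a backward arc counts as an extra period.

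We now review related work. Zangwill [10] used the tree structure of extreme flows to solve concave cost network problems. The send-and-split method of Erickson, Monma and Veinott [6] is polynomial on planar networks whose sources and sinks lie on a bounded number of faces. He, Ahmed and Nemhauser [7] treated single-source grids with fixed $L$. The journal version [2] of [1] gives the running time $O(LT^{8L^2-12L+5})$ for one echelon of sources and no reverse arcs, and also discusses grids with additional arcs.

Zhao and Zhang [11] proved that the single-source problem is NP-hard when $L$ is part of the input, and polynomial when demands occupy a fixed number of echelons. Mehiri, Absi and Suzanne [9] recently gave further sufficient conditions for small state spaces in single-item lot-sizing. We know of no earlier matching bounds in terms of the number or placement of reverse arcs.

Our algorithms combine the spanning tree and planarity arguments of [1] with the recursion of [6]. Our lower bounds use the expansion of a square that underlies the hardness of half-product minimization [3], followed by a standard adversary argument. The main work is to realize this expansion on a constant power of all the routes of an arbitrary grid, and to show conversely that a constant number of routes describes every relevant cut.

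Section 2 develops the common tools. Section 3 proves the bounds in terms of $\Pi$. Section 4 proves those in terms of $B$ and draws consequences for explicit costs. Section 5 concludes.

## 2 The DP formulation and the query bound

A feasible flow is *extreme* if its support contains no undirected cycle, where two opposite arcs count as a cycle. Every feasible flow is a convex combination of extreme flows plus a nonnegative circulation. Since costs are concave and nondecreasing, some extreme flow is optimal. With a single source, the support of an extreme flow is an arborescence, and each of its arcs carries the total demand of the nodes that descend from it.

### 2.1 The DP formulation

We use the following planarity fact [1, Lemma 2.2]. If four distinct nodes appear in cyclic order on the boundary of a rectangular grid, then any undirected path between the first and third meets any undirected path between the second and fourth.

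**Lemma 2.1.** *The support of every extreme flow extends to a spanning tree in which each node is reached from a boundary node by a directed path.*

**Proof.** Every node incident to the support is reached from a source. Process the isolated interior nodes in order of increasing echelon, adding the downward arc that enters each. This creates no cycle and gives the required paths. Every component now contains a boundary node, so arcs of the boundary cycle complete the forest to a tree. ∎

Delete an arc from such a tree, let $y$ be its head, and color the two components black and white in either order. We call the result a *tree coloring*. It has two properties.

- **(P1)** The color changes at most twice around the boundary cycle.
- **(P2)** Every node is reached by a monochromatic directed path from a boundary node or from $y$.

Property (P1) follows from the planarity fact. For (P2), take the path in Lemma 2.1 and, if it contains the deleted arc, keep only the part starting at $y$.

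**Proposition 2.2.** *Given a list $\mathcal F$ of node sets that contains the black set of every tree coloring, CFG can be solved in time $(|\mathcal F|LT)^{O(1)}$.*

**Proof.** For $S\in\mathcal F\cup\{V\}$ and $v\in S$, put $\phi(v,S)=0$ if $S=\{v\}$. Otherwise put

$$
\phi(v,S)=\min\sum_{i}\big[\phi(v_i,S_i)+\gamma(v,v_i,S_i)\big].
$$

The minimum ranges over partitions of $S\setminus\{v\}$ into at most four sets $S_i\in\mathcal F$ and over grid neighbors $v_i\in S_i$ of $v$. The term $\gamma(v,v_i,S_i)$ is $c_{(v,v_i)}(-b(S_i))$ if $b(S_i)<0$, is $c_{(v_i,v)}(b(S_i))$ if $b(S_i)>0$, and is zero otherwise. It is infinite if the required arc is absent.

A finite value of $\phi(v_{1,1},V)$ unfolds into a spanning tree and a feasible flow of that cost. Conversely, take the tree of an optimal extreme flow and root it at $v_{1,1}$. The descendant set of each non-root node belongs to $\mathcal F$, so the recursion considers this flow. ∎

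To construct short lists, we bound the number of color changes. Let $u_l$ be the number of upward arcs entering echelon $l$, and $w_t$ the number of backward arcs entering period $t$. A *run* is a maximal monochromatic interval of an echelon or period.

**Lemma 2.3.** *In a tree coloring:*

1. *Echelon $l$ has at most $2u_l+6$ color changes, and period $t$ has at most $2w_t+6$.*
2. *If $t'<t''$ and no upward arc enters $v_{l,t}$ for $t'<t<t''$, then echelon $l$ has at most $4L+6$ color changes between periods $t'$ and $t''$.*

**Proof.** By (P1) we may assume $1<l<L$. Let $H$ be the rectangle on echelons $1,\dots,l$ and periods $t',\dots,t''$. Suppose that $k$ monochromatic components of the undirected grid $H$ meet its bottom row.

Label each run of that row by its component. Adjacent labels differ, and the planarity fact excludes a subsequence of the form $abab$. Such a word has length at most $2k-1$ [4], so the row has at most $2k-2$ color changes. By (P2), each of the $k$ components contains $y$, a boundary node of $G$, or the head of an arc entering $H$.

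For Part 1, take $t'=1$ and $t''=T$. The boundary nodes of $G$ in $H$ form a path, so by (P1) they lie in at most three components. Hence $k\le u_l+4$. The statement for periods follows by transposing the grid.

For Part 2, each component contains $y$, a node of the top row, or a node of the first or last column of $H$. Hence $k\le1+3+2L$. ∎

### 2.2 The query bound

A *fixed-charge cost* has the form $c(\xi)=f+p\xi$ for $\xi>0$, with nonnegative integers $f$ and $p$. We call $f$ the *charge*.

Fix a supply function whose only source is $s=v_{1,1}$, and fix known fixed-charge costs on all arcs but one. Consider randomized algorithms that, for every concave cost on the remaining arc, return an optimal flow with probability at least $2/3$. Let $Q(G)$ be the least worst-case expected number of queries of such an algorithm, maximized over the fixed data.

We name two arcs leaving the source:

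$$a^*=(v_{1,1},v_{2,1}),\qquad a^\circ=(v_{1,1},v_{1,2}).$$

**Definition 2.4.** A *selector* in $G$ consists of integer demands supplied by $s$, fixed-charge costs $c^0$ with $c^0_{a^*}=0$, an integer $M\ge1$, and disjoint sets $E_1,\dots,E_m\subseteq A\setminus\{a^*\}$ whose arcs have integer weights $\alpha(e)\ge0$. We require that every extreme flow $x$ optimal for $c^0$ uses exactly one arc $e_i$ of each $E_i$, and that

$$
x_{a^*}=M+\sum_{k}\alpha(e_k),\qquad x_{e_i}=M+\sum_{k>i}\alpha(e_k). \tag{2}
$$

The *value set* $\mathcal X$ consists of the sums $\sum_k\alpha(e_k)$ arising from these flows.

The next lemma shows that concave arc costs on a selector can produce a convex function of the flow on $a^*$.

**Lemma 2.5.** *Given a selector and integers $Y,\Psi\ge0$, there are fixed-charge costs on $A\setminus\{a^*\}$ and a number $\kappa$ such that, for every concave cost $\psi\le\Psi$ on $a^*$, the optimal value of (1) is*

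$$
\kappa+\min_{X\in\mathcal X}\big[(X-Y)^2+\psi(M+X)\big]. \tag{3}
$$

*Given the optimal value for $c^0$, these costs and $\kappa$ can be computed in polynomial time.*

**Proof.** Let $C=2(M+Y)\max_e\alpha(e)$. For $e\in\bigcup_iE_i$ and $\xi>0$, put

$$
c^1_e(\xi)=2\alpha(e)\xi+\big[C+\alpha(e)^2-2\alpha(e)(M+Y)\big],
$$

and let $c^1$ vanish on the other arcs. These are fixed-charge costs. For a flow satisfying (2), write $\alpha_i=\alpha(e_i)$ and $X=\sum_i\alpha_i$. Then

$$
c^1(x)=\sum_i\Big(\alpha_i^2+2\alpha_i\sum_{k>i}\alpha_k\Big)-2YX+mC=(X-Y)^2+mC-Y^2 .
$$

Use the costs $\Lambda c^0+c^1$, where $\Lambda=1+\Psi+\sum_a c^1_a(b(s))$. Extreme flows are integral and carry at most $b(s)$ on each arc. Thus an extreme flow that is not optimal for $c^0$ costs more than every one that is. This gives (3) with $\kappa=\Lambda\operatorname{opt}(c^0)+mC-Y^2$. ∎

**Proposition 2.6.** *If $G$ has a selector with value set $\mathcal X$, then $Q(G)\ge|\mathcal X|/6-1$.*

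**Proof.** Apply Lemma 2.5 with $Y=1+\max\mathcal X$ and $\Psi=Z^2$, where $Z=M+Y$. Define $\psi(\xi)=Z^2-(Z-\xi)^2$ at the integers $0,\dots,Z$. Interpolate linearly between them and keep $\psi$ constant after $Z$. Every $X\in\mathcal X$ then attains the minimum in (3), and the optimal value is $\kappa+Z^2$.

For $X\in\mathcal X$, obtain $\psi_X$ by lowering the value at $M+X$ by one and interpolating again. The second difference at that point changes from $-2$ to $0$, and no other second difference increases. So $\psi_X$ is a valid concave cost, and its optimal value is $\kappa+Z^2-1$. It differs from $\psi$ only on the open interval $(M+X-1,M+X+1)$.

Run an algorithm for the optimal value on $\psi$ and $\psi_X$ with the same random bits. With probability at least $1/3$ both answers are correct, and then the run on $\psi$ must query this interval. A query lies in at most two of the intervals. Hence the expected number of queries on $\psi$ is at least $|\mathcal X|/6$. Finally, an optimal flow yields the optimal value with one more query. ∎

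## 3 CFG with a given placement of reverse arcs

We identify a route with the sequence $h_1,\dots,h_{T-1}\in\{2,\dots,L\}$, where $h_t$ is the echelon in which it leaves period $t$. A sequence is a route exactly when, for each $t\ge2$ with $h_t<h_{t-1}$, period $t$ contains all upward arcs from echelon $h_{t-1}$ to echelon $h_t$. Every nondecreasing sequence is a route, so

$$\Pi\ge\binom{L+T-3}{L-2}\ge\max\{L,T\}.$$

### 3.1 Upper bounds

**Theorem 3.1.** *CFG with sources on the boundary can be solved in time $\Pi^{O(1)}$ if $G$ has no backward arcs, and in time $\Pi^{O(L^2)}$ in general.*

**Proof.** By Proposition 2.2, it suffices to list a superset of the tree colorings within these bounds.

Suppose first that there are no backward arcs, and fix a tree coloring. By Lemma 2.3, each period has at most seven runs. Number them from the top, and let $r_k(t)$ be the top echelon of the $k$th run of period $t$, if that run exists.

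Call period $t$ *regular* if $1<t<T$, it does not contain $y$, and $v_{1,t}$ and $v_{L,t}$ have the same colors as their respective left neighbors. By (P1), at most five periods are not regular.

**Claim 3.2.** *Let $t$ be regular and $k\ge2$. If $r_k(t)$ exists, then so does $r_k(t-1)$. If moreover $r_k(t)<r_k(t-1)$, then period $t$ contains all upward arcs between these two echelons.*

*Proof.* In the $j$th run of period $t$ we find a node $v_{e_j,t}$ that has the color of its left neighbor and reaches the top of the run by upward arcs. For $j=1$, take $e_1=1$.

For $j\ge2$, take a simple path from (P2) ending at the top of the run. Its maximal final portion within period $t$ stays in the run, and therefore uses only upward arcs. That portion begins at the head of a forward arc of the path or at $v_{L,t}$. In either case its first node is as required.

The nodes $v_{e_1,t-1},\dots,v_{e_k,t-1}$ alternate in color. Thus $r_k(t-1)$ exists and is at most $e_k$. Since all upward arcs from $e_k$ to $r_k(t)$ are present, the claim follows. ∎

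Split the periods into at most five stretches, each consisting of a non-regular period and the regular periods that follow it. Fix a stretch other than $\{T\}$ and $k\in\{2,\dots,7\}$. By the claim, $r_k$ is defined on an initial part of the stretch. Padding it with 2's on the left and $L$'s on the right gives a route. So this sequence, including its position, has at most $T^2\Pi$ possibilities. The same bound holds trivially for the stretch $\{T\}$.

These at most 30 sequences and the coloring of the first echelon determine the whole coloring. This gives at most $2T^2(T^2\Pi)^{30}=\Pi^{O(1)}$ candidates. Every partial route extends to a route, so the routes, and hence the candidates, can be listed in time $\Pi^{O(1)}$.

Now allow backward arcs, and fix $1<l<L$. Let $t_1<\dots<t_r$ be the periods strictly between $1$ and $T$ in which an upward arc enters echelon $l$. Put $t_0=1$ and $t_{r+1}=T$. On each interval $t_i\le t<t_{i+1}$, set $h_t=l$ on an arbitrary initial part and $h_t=l+1$ on the rest. Every such sequence is a route, so

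$$
\prod_{i=0}^r(1+t_{i+1}-t_i)\le\Pi. \tag{4}
$$

By Part 2 of Lemma 2.3, the color changes between $t_i$ and $t_{i+1}$ have at most $(1+t_{i+1}-t_i)^{4L+6}$ placements. Echelon $l$ therefore has at most $2\Pi^{4L+6}$ candidate colorings. The first and last echelons have at most $2T^2$ each. Listing all combinations takes time $\Pi^{O(L^2)}$. ∎

### 3.2 Lower bounds

**Theorem 3.3.** *Every grid $G$ satisfies $Q(G)\ge\Pi^{1/3}/6-1$.*

**Proof.** Let $N_0$ and $N_1$ count the distinct restrictions of routes to the even and to the odd periods of $\{2,\dots,T-1\}$, respectively. A route is determined by these two restrictions and $h_1$, so $\Pi\le(L-1)N_0N_1$. The constant routes show that $N_0\ge L-1$. Hence one of the two parity classes, say $J$, has at least $\Pi^{1/3}$ distinct restrictions. We build a selector that has a different value for each of them.

Call a route *rising* if $h_{t-1}\ge h_t$ for all $t\in J$. Any route can be made rising by replacing $h_{t-1}$ with $\max\{h_{t-1},h_t\}$ for every $t\in J$. This needs no new upward arcs and preserves the restriction to $J$.

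*The construction.* Put

$$
d_t=L^t,\qquad \rho_t=(L-1)d_t+L+1,\qquad W=1+\sum_{t\in J}\rho_t,\qquad M=TW.
$$

For $t\in J$ and $l\ge2$, node $v_{l,t}$ has demand $d_t$. Node $z=v_{L,T}$ has demand $M$. The cost $c^0$ is the sum of the following terms.

- Arc $a^\circ$ costs one per unit of flow.
- Backward arcs, and upward arcs entering the first echelon, have charge $M$.
- Forward arcs outside the first echelon have charge $W$.
- For $t\in J$ and $l\ge2$, the forward arc entering $v_{l,t}$ has an additional charge $(L-l+1)(d_t+1)$, and the forward arc leaving it has an additional charge $l$.
- For $t\in J$ and $l\ge2$, the upward arc entering $v_{l,t}$, if present, has charge $d_t+1$.

Given a rising route, serve $z$ through $a^*$ and the route. In each period $t\in J$, serve echelons $h_t,\dots,L$ from the route, using downward arcs for the nodes below it. Serve echelons $2,\dots,h_t-1$ through $a^\circ$, the first echelon and downward arcs. This flow is extreme. Apart from the charges $W$, period $t$ accounts for the cost

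$$
(h_t-2)d_t+(h_{t-1}-h_t)(d_t+1)+(L-h_{t-1}+1)(d_t+1)+h_t=\rho_t .
$$

The total cost is therefore $(T-1)W+\sum_{t\in J}\rho_t=M-1$.

**Claim 3.4.** *Every extreme flow of cost at most $M-1$ has cost exactly $M-1$. It serves $z$ through $a^*$ and a route $h$, and uses no other forward arc outside the first echelon. In each period $t\in J$, the nodes descending from $a^*$ are exactly those in echelons $h_t,\dots,L$.*

*Proof.* The flow uses no arc with charge $M$. Its path to $z$ carries at least $M$ units, so it avoids $a^\circ$. That path is thus $a^*$ followed by a route $h$. The route pays $W$ on $T-1$ arcs, and a further such arc would bring the cost to at least $M$.

Fix $t\in J$. The descendants of $a^*$ enter period $t$ only at echelon $h_{t-1}$. They therefore occupy an interval $[k,k']$ of echelons with $2\le k\le\min\{h_{t-1},h_t\}$. All upward arcs from $h_{t-1}$ to $k$ are used, and the sinks outside the interval are served through $a^\circ$. So period $t$ accounts for at least

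$$
(k-2+L-k')d_t+(L-k+1)(d_t+1)+h_t=\rho_t+(h_t-k)+(L-k')d_t .
$$

Summing over $t\in J$ forces $k=h_t$ and $k'=L$ in each of these periods. ∎

For each $t\in J$, in increasing order, form one set $E_i$ from the forward arcs leaving period $t$ outside the first echelon. Give the arc in echelon $l$ the weight $(L-l+1)d_t$. Claim 3.4 yields (2), so this is a selector, and every rising route gives an optimal flow. The value of that flow is

$$\sum_{t\in J}(L-h_t+1)L^t,$$

whose base-$L$ digits determine the restriction of the route to $J$. Thus $|\mathcal X|\ge\Pi^{1/3}$, and Proposition 2.6 applies. ∎

**Corollary 3.5.** *Consider a family of grids that has no backward arcs or has bounded $L$. CFG with sources on the boundary is solvable on this family in time polynomial in $LT$ if and only if $\Pi$ is polynomially bounded in $LT$.*

**Proof.** Combine Theorems 3.1 and 3.3. ∎

The timing of returns thus matters as well as their number. Fix $L$, and allow all upward arcs in $r$ periods. If these periods are consecutive, then $\Pi\le T^{2L}L^{r+1}$, so $r=O(\log T)$ is tractable. If they are evenly spaced, then (4) shows that $\Pi$ is superpolynomial whenever $r\to\infty$.

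We also obtain a converse to [1, Proposition 2.1]. Let $K(G)$ be the largest number of values that one arc takes over the extreme flows, maximized over supplies with sources on the boundary. Each such value is zero or $|b(S)|$ for the black set $S$ of a tree coloring. For the families in Corollary 3.5, it follows that

$$K(G)\le\Pi^{O(1)}\le(6Q(G)+6)^{O(1)}.$$

On these grids, enumerating extreme flow values is optimal up to a polynomial in the worst case over supplies.

## 4 CFG with a given number of reverse arcs

Write $\bar L=L+u$ and $\bar T=T+w$, so that $B=\binom{\bar L+\bar T}{\bar L}$.

### 4.1 Upper bounds

**Theorem 4.1.** *CFG with sources on the boundary can be solved in time $B^{O(1)}$.*

**Proof.** Both classes of a tree coloring are connected. The edges between them therefore form a minimal cut of the undirected grid, which is a cycle in the planar dual [5]. Open this cycle at the outer face if it passes through that face. We obtain a lattice walk that repeats no edge and determines the coloring up to an exchange of colors.

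By Lemma 2.3, the walk has at most $2u+6L\le6\bar L$ vertical steps and at most $6\bar T$ horizontal steps. Put $k=\min\{\bar L,\bar T\}$ and $n=\bar L+\bar T$. The walk has at most $12k+1$ maximal straight segments. It is specified by its starting point, its pattern of vertical and horizontal steps, and a direction for each segment. The number of choices is at most

$$
(L+1)(T+1)\,(6n+1)^2\binom{6n}{6k}\,2^{12k+1}.
$$

This is $B^{O(1)}$, because $B\ge n$, $B\ge(n/k)^k\ge2^k$, and $\binom{6n}{6k}\le(en/k)^{6k}$. List these walks and apply Proposition 2.2. ∎

The boundary assumption cannot be replaced by "one echelon of sources" once $u\ge1$, unless P = NP. The NP-hard instances of [1, Proposition 4.8] have $L=4$, one source at $v_{1,1}$, and all other sources in echelon 2. Prepend a period $0$ and move the supply of $v_{1,1}$ to $v_{2,0}$. Make the path $v_{2,0},v_{1,0},v_{1,1}$ free, and give the other new arcs prohibitive charges. The resulting equivalent instance has one upward arc and all its sources in echelon 2.

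### 4.2 Lower bounds

**Theorem 4.2.** *Let $\varepsilon=1/1365$. For all $L,T\ge3$, $0\le u\le(L-1)T$ and $0\le w\le L(T-1)$, some grid $G$ with these parameters satisfies $Q(G)\ge B^{\varepsilon}/6-1$.*

The proof uses the block in Figure 1. A *block* of width $q\ge2$ with corner $(r,t)$ has nodes

$$f_j=v_{r,t+j},\qquad p_j=v_{r+1,t+j},\qquad g_j=v_{r+2,t+j}\qquad(0\le j<q)$$

and all forward and downward arcs among them. Its $j$th *exit* is the arc $(p_j,g_j)$.

```
feeder  → f0 → f1 → f2 → f3 →  feeder
          ↓    ↓    ↓    ↓
trunk   → p0 → p1 → p2 → p3
          ↓    ↓    ↓    ↓
          g0 → g1 → g2 → g3 →  trunk
```
*Figure 1: A block of width 4.*

An *$(m,q)$-chain* is a sequence of $m$ disjoint blocks of width $q$. The first block has corner $(1,2)$. It is entered at $f_0$ by $a^\circ$, and at $p_0$ by $a^*$ followed by $(v_{2,1},v_{2,2})$. Consecutive blocks are joined by a directed *feeder path* from $f_{q-1}$ to the next $f_0$ and a directed *trunk path* from $g_{q-1}$ to the next $p_0$. The interiors of these paths are disjoint from each other and from the rest of the chain.

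**Lemma 4.3.** *Suppose that $G$ contains an $(m,q)$-chain. For any integers $0=a_i(0)\le\dots\le a_i(q-1)$, $1\le i\le m$, there is a selector in $G$ with value set $\{\sum_i a_i(j_i):0\le j_i<q\}$.*

**Proof.** In block $i$, give $p_j$ the demand $d(p_j)=a_i(j)-a_i(j-1)$ for $j\ge1$. Let $D$ be the sum of these demands, and put $R=D+m(q-1)$. Give the node $z=g_{q-1}$ of the last block the demand $M=R+1$.

Arc $a^\circ$ costs one per unit. Each *middle arc* $(p_{j-1},p_j)$ has charge $d(p_j)+1$, and the $j$th exit has charge $q-1-j$. The other chain arcs are free. Arcs outside the chain have charge $M$.

Given $(j_1,\dots,j_m)$, serve $z$ along the path through $a^*$ that takes exit $j_i$ in block $i$. This path also serves the sinks lying on it. Serve each remaining sink through $a^\circ$ and its arc $(f_j,p_j)$. The resulting flow is extreme and costs $R$.

Conversely, consider an extreme flow of cost at most $R$. It stays in the chain. Its path $P$ to $z$ avoids $a^\circ$, and so passes through every block $i$ by some exit $j_i$. Each sink $p_j$ is served through $a^\circ$ or through the middle arc entering it. The cost is therefore at least

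$$D+(\text{number of middle arcs used})+\sum_i(q-1-j_i).$$

The path $P$ alone uses $\sum_i j_i$ middle arcs. Hence the cost is exactly $R$ and no other middle arc is used. No other exit is used either, because its flow would have to rejoin $P$, which is impossible in an arborescence.

Let $E_i$ consist of the exits of block $i$, with weight $a_i(j)$ on the $j$th exit. Then (2) holds, and the value set is as stated. ∎

**Lemma 4.4.** *Let the parameters be as in Theorem 4.2, with $T\ge4$ and $\bar L\le3\bar T$. Some grid with these parameters contains an $(m,q)$-chain with $q^m\ge B^\varepsilon$.*

**Proof.** Suppose that a block has top echelon $r$ and last period $t$. We join it to the next block in one of three ways. The table lists each path by its endpoints and bends.

| Joint | Next corner | Feeder path | Trunk path |
|---|---|---|---|
| Lift | $(r,t+2)$ | $(r,t),(r,t+2)$ | $(r+2,t),(r+2,t+1),(r+1,t+1),(r+1,t+2)$ |
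| Step | $(r+1,t+2)$ | $(r,t),(r,t+1),(r+1,t+1),(r+1,t+2)$ | $(r+2,t),(r+2,t+2)$ |
| Turn | $(r+5,2)$ | $(r,t),(r,t+1),(r+4,t+1),(r+4,2),(r+5,2)$ | $(r+2,t),(r+3,t),(r+3,1),(r+6,1),(r+6,2)$ |

A lift uses one upward arc, and a step uses one further echelon. A turn uses five further echelons and fewer than $2T$ backward arcs. The backward portions of a turn lie below all earlier blocks and above all later ones, and the coordinates show that the paths are disjoint as required.

Put

$$
q=\min\Big\{T-2,\ 2+\Big\lfloor\frac{\bar T}{\bar L}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{T-1}{q+1}\Big\rfloor,\qquad \sigma=\Big\lceil\frac{L-3}{2}\Big\rceil,
$$

$$
\tau=\min\Big\{\Big\lfloor\frac{w}{2T}\Big\rfloor,\Big\lfloor\frac{L-3}{10}\Big\rfloor\Big\},\qquad m=\min\{1+\sigma+u,\ (\tau+1)k\}.
$$

Then $q\ge2$ and $k\ge1$. Place $m$ blocks, making every $k$th joint a turn. For the other joints use at most $\sigma$ steps and at most $u$ lifts. The chain needs at most $k(q+1)+1\le T$ periods, $3+\sigma+5\tau\le L$ echelons, and $2T\tau\le w$ backward arcs. Add arbitrary reverse arcs to reach exactly $u$ and $w$.

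It remains to estimate $q^m$. If $\tau=\lfloor w/2T\rfloor$, then $\bar T\le3(\tau+1)T$. Otherwise $L+1\le13(\tau+1)$, and we use $\bar T\le(L+1)T$. In both cases $\bar T\le13(\tau+1)T$. Also $T\le(k+1)(q+1)\le3kq$ and $q\le2+\bar T/\bar L\le7\bar T/\bar L$. Hence

$$
(\tau+1)k\ge\frac{\bar T}{39q}\ge\frac{\bar L}{273}.
$$

Since $1+\sigma+u\ge\bar L/3$, we obtain $m\ge\bar L/273$.

Finally, $\bar T/\bar L\le4T/3\le3(T-2)$, so $\bar T/\bar L\le3q$. Therefore

$$
B\le\big(e(1+\bar T/\bar L)\big)^{\bar L}\le\big(e(1+3q)\big)^{\bar L}\le q^{5\bar L}\le q^{1365m}.\qquad∎
$$

**Proof of Theorem 4.2.** For $L=T=3$ the asserted bound is negative. Transposition exchanges $(L,u)$ with $(T,w)$ and preserves $Q$ and $B$. If $L,T\ge4$, transpose if necessary so that $\bar L\le\bar T$. Otherwise arrange that $L=3$ and $T\ge4$, which gives $\bar L\le3+2T\le3\bar T$.

Lemma 4.4 now applies. Lemma 4.3 with $a_i(j)=jq^{i-1}$ gives a selector with $q^m\ge B^\varepsilon$ values, and Proposition 2.6 completes the proof. ∎

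Table 2 follows from Theorems 4.1 and 4.2 by taking each of $u$ and $w$ to be zero or maximal. The construction also gives conditional bounds when every cost is explicit.

**Corollary 4.5.** *Consider CFG with a single source and fixed-charge costs on all arcs, with data written in binary.*

1. *With upward arcs, it is NP-hard for $L=3$.*
2. *Assume the Exponential Time Hypothesis and let $L=T=n$. Up to factors polynomial in the input length, it cannot be solved in time $2^{o(n)}$ without reverse arcs, in time $2^{o(n\log n)}$ with either one type of reverse arc, or in time $2^{o(n^2)}$ with both types.*

**Proof.** Take a subset sum instance with target $Y$ and $N\le(\varepsilon/2)\log_2B$ positive integers. For the chain above, $N\le m\lfloor\log_2q\rfloor$. Split the integers into $m$ groups of size at most $\lfloor\log_2q\rfloor$. Let $a_i(0),\dots,a_i(q-1)$ list the subset sums of group $i$ in nondecreasing order, repeating the last if necessary.

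Apply Lemmas 4.3 and 2.5 with $\psi=0$. The optimal value equals $\kappa$ exactly when some subset has sum $Y$. The reduction takes time polynomial in $LT$ and the length of the subset sum instance.

For Part 1, take $L=3$, $w=0$ and $u=T=2730N$, so that $B\ge2^T$. For Part 2, the sparsification lemma [8] and the standard reduction from 3-SAT exclude time $2^{o(N)}$ for subset sum with $N$ integers of $O(N)$ bits. In the three cases, $\log B$ has order $n$, $n\log n$ and $n^2$, respectively. ∎

## 5 Conclusions

We have determined, up to constant factors in the exponent, how far the uncapacitated algorithm of [1] extends to reverse arcs when the sources lie on the boundary. The number of routes gives the complexity of each grid that has no backward arcs or a fixed number of echelons. One binomial coefficient gives the worst case for any numbers of upward and backward arcs.

We have not optimized the constants in the exponents, and they do not match. We also leave open the complexity of an individual grid with both types of reverse arcs when $L$ and $T$ both grow. In particular, we do not know whether $K(G)\le(Q(G)+2)^{O(1)}$ holds for all grids with an absolute constant.

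## References

[1] S. Ahmed, Q. He, S. Li and G. L. Nemhauser. Minimum concave cost flows in capacitated grid networks. Manuscript, Optimization Online.

[2] S. Ahmed, Q. He, S. Li and G. L. Nemhauser. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization*, 26(4):2059–2079, 2016.

[3] T. Badics and E. Boros. Minimization of half-products. *Mathematics of Operations Research*, 23(3):649–660, 1998.

[4] H. Davenport and A. Schinzel. A combinatorial problem connected with differential equations. *American Journal of Mathematics*, 87:684–694, 1965.

[5] R. Diestel. *Graph Theory*, Section 4.6. Springer, fifth edition, 2017.

[6] R. E. Erickson, C. L. Monma and A. F. Veinott, Jr. Send-and-split method for minimum-concave-cost network flows. *Mathematics of Operations Research*, 12(4):634–664, 1987.

[7] Q. He, S. Ahmed and G. L. Nemhauser. Minimum concave cost flow over a grid network. *Mathematical Programming*, 150:79–98, 2015.

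[8] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[9] E.-M. Mehiri, N. Absi and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

[10] W. I. Zangwill. Minimum concave cost flows in certain networks. *Management Science*, 14(7):429–450, 1968.

[11] M. Zhao and M. Zhang. Multiechelon lot sizing: New complexities and inequalities. *Operations Research*, 68(2):534–551, 2020.
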